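# OVERSMOOTHED INTERMEDIATE ORDER REGRESSION QUANTILES AND GAUSSIAN QUADRATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local polynomial regression quantile of degree $k$ at an intermediate level, $\alpha_n\to0$ and $n\delta_n^d\alpha_n\to\infty$, when the approximation error of the polynomial is much larger than the scale of the tail. The disturbance has either a finite endpoint with a bounded power-type density, or a light tail such as the normal. The normalized fit approaches the set of best one-sided $L^1$ polynomial approximations. With one covariate and a nonvanishing $(k+1)$-th derivative, the observations below the fit collect at the nodes of a Gauss, Radau or Lobatto quadrature rule. Under a condition on the edges of the kernel, the fit is then asymptotically normal around its population version, and it converges faster at the interior nodes than between the nodes. Normality extends to several covariates when the points of contact are interior and nondegenerate. An example shows that it can fail without nondegeneracy.

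## 1. Introduction

A local polynomial regression quantile in the tail involves two vertical scales. One is the error made by replacing the conditional quantile function with a polynomial on the window. The other is the scale of the tail, $\alpha_n/\phi_n$, where $\phi_n$ is the conditional density at the $\alpha_n$-th quantile. Ichimura, Otsu and Altonji (2019), hereafter IOA, establish asymptotic normality at intermediate levels when the first scale is negligible relative to the second (their Assumptions C1 (iii) and R2). At a fixed level this holds for any shrinking bandwidth. In the tail it is a real restriction, because the second scale may shrink as well. For instance, take a local linear fit to a curved frontier with one covariate, uniform errors and the customary bandwidth $n^{-1/5}$. Every level with $n^{-4/5}\ll\alpha_n\ll n^{-2/5}$ is intermediate and violates the restriction.

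We ask what the estimator does when the order of the two scales is reversed. The answer comes from the first-order condition of quantile regression, which says that the observations below the fit reproduce the kernel-weighted moments of the design up to degree $k$. In other words, they form a quadrature rule. When the approximation error dominates, the fit can reach the data only where it nearly touches the quantile curve, and the rule is forced to be an extremal one.

We obtain three results for the tails specified in Section 3. First, for any degree and dimension, the fit solves a one-sided approximation problem in the limit (Theorem 1). With one covariate and a nonvanishing $(k+1)$-th derivative, the solution is the Hermite interpolant at the Gauss, Radau or Lobatto nodes. Second, when the contact is nondegenerate and the kernel satisfies an edge condition, we derive the joint limit distribution of the whole fitted polynomial (Theorem 2). It involves up to three different rates. Third, we show that without nondegeneracy an intermediate order regression quantile can have a non-normal limit (Proposition 2).

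Chernozhukov (2005) treats intermediate order regression quantiles in linear models, and Daouia, Gardes and Girard (2013) treat kernel estimators. In both papers the approximation error is absent or small on the scale of the tail. Angrist, Chernozhukov and Fernández-Val (2006) and Guerre and Sabbah (2012) study approximation error at levels away from zero and one. Hall, Park and Stern (1998) and Knight (2001) analyze polynomial envelope estimators, which correspond to level zero and have extreme value limits. The closest result known to us is Theorem 1 (b) of Hall and Van Keilegom (2009). When bias dominates, the normalized error of their local linear envelope estimator converges to a constant, given by the convex minorant of the quadratic Taylor term. That is a level-zero, degree-one counterpart of our Theorem 1 (i), and it does not describe the fluctuations. The link between one-sided approximation and Gaussian quadrature is classical (Bojanic and DeVore, 1966; Karlin and Studden, 1966). Our contribution is its role in quantile regression and the resulting distribution theory.

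Section 2 defines the estimator and the normalization. Section 3 states the results, and the Appendix proves them.

## 2. Setup and estimator

Let $Y=g(X)+U$ with $X\in\mathbb R^d$, and suppose that $U$ has conditional density $f_U(\cdot|x)$ and distribution function $F_U(\cdot|x)$. Write $\theta_\alpha(x)$ for the conditional $\alpha$-quantile of $Y$. Fix a point $x_0$, and let $\mathbb C=[-1,1]^d$, $W_i=(X_i-x_0)/\delta_n$ and $K_i=K(W_i)$. Let $\mathcal P$ be the space of polynomials of total degree at most $k$. With $\rho_\alpha(v)=\alpha v+(-v)_+$, the estimator is any measurable choice of

$$\hat P_n\in\arg\min_{P\in\mathcal P}\sum_{i=1}^nK_i\,\rho_{\alpha_n}(Y_i-P(W_i)).\tag{2.1}$$

The estimators in IOA are $\hat P_n(0)$ and the rescaled derivatives of $\hat P_n$ at zero. The population fit $P_n$ is any minimizer of $E[K_1\{\rho_{\alpha_n}(Y_1-P(W_1))-\rho_{\alpha_n}(Y_1)\}]$. It exists for large $n$ under the assumptions below.

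**Assumption D.** *The sample is iid and $\delta_n\to\delta\in[0,\infty)$. The windows $x_0+\delta_n\mathbb C$ lie in a compact set $\mathbb B$ on which $X$ has a continuous positive density $f_X$.*

**Assumption K.** *$K$ is zero outside $\mathbb C$, continuous on $\mathbb C$, and positive in the interior of $\mathbb C$.*

**Assumption G.** *Let $g_n(w)=g(x_0+\delta_nw)$. There are $T_n\in\mathcal P$ and a bounded sequence $\epsilon_n>0$ such that $G_n=(g_n-T_n)/\epsilon_n$ converges in $C^2(\mathbb C)$ to a function $G$.*

Thus $\epsilon_n$ measures the approximation error and $G$ is its shape. Suppose that $\delta_n\to0$ and $g$ is $C^{\max(k+1,2)}$ near $x_0$. Then we may take the Taylor polynomial for $T_n$, set $\epsilon_n=\delta_n^{k+1}$, and let $G$ be the Taylor term of degree $k+1$. For a fixed bandwidth and $g\in C^2$, we may take $T_n=0$, $\epsilon_n=1$ and $G=g_n$. This second case includes ordinary polynomial quantile regression on a cube.

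Define $\mu(dw)=K(w)f_X(x_0+\delta w)dw$, and define $\mu_n$ in the same way with $\delta_n$. The limit is described by two sets:

- $\mathcal S$ is the set of $p\in\mathcal P$ that maximize $\int p\,d\mu$ subject to $p\le G$ on $\mathbb C$.
- $\mathcal R$ is the set of positive measures $\nu$ on $\mathbb C$ that minimize $\int G\,d\nu$ subject to $\int p\,d\nu=\int p\,d\mu$ for all $p\in\mathcal P$.

With $m_n=n\delta_n^d\alpha_n$, the positions of the negative residuals are recorded by the measure

$$\hat\nu_n(A)=m_n^{-1}\sum_{i=1}^nK_i\,\mathbb I\{W_i\in A,\ Y_i<\hat P_n(W_i)\}.$$

## 3. Asymptotic properties

Section 3.1 treats disturbances with a finite lower endpoint, so that $g$ is a frontier. Section 3.2 carries the results over to light unbounded tails.

### 3.1. Bounded support case

**Assumption F1.** *$U\ge0$. For some $a\ge1$ and some continuous positive function $c$, we have $f_U(u|x)/(au^{a-1})\to c(x)$ as $u\downarrow0$, uniformly on $\mathbb B$.*

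Put $F_0(u)=u_+^a$, $f_0=F_0'$ and $\gamma=1/a$. Define

$$s(u)=\frac{F_0(u)}{f_0(u)},\qquad q_n=F_0^{-1}(\alpha_n),\qquad\lambda_n=\frac{\epsilon_n}{s(q_n)},\qquad\Lambda(t)=(1+\gamma t)_+^{1/\gamma}.$$

The quantity $s(q_n)$ has the same order as $\alpha_n/\phi_n$, so $\lambda_n$ is the ratio of the two scales in the Introduction. The setting of IOA corresponds to $\lambda_n\to0$. We assume the opposite.

**Assumption R.** *$\alpha_n\to0$, $m_n\to\infty$ and $\lambda_n\to\infty$.*

Let $\hat p_n=(\hat P_n-T_n-q_n)/\epsilon_n$ and $p_n=(P_n-T_n-q_n)/\epsilon_n$.

**Theorem 1** (Bounded case: Limit of the fit)**.** *Suppose that Assumptions D, K, G, F1 and R hold.*

**(i) Fitted polynomial:** *$\operatorname{dist}(\hat p_n,\mathcal S)\xrightarrow{p}0$ and $\operatorname{dist}(p_n,\mathcal S)\to0$. Also $\theta_{\alpha_n}(x_0+\delta_nw)=g_n(w)+q_n+o(\epsilon_n)$ uniformly on $\mathbb C$.*

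**(ii) Negative residuals:** *The bounded Lipschitz distance from $\hat\nu_n$ to $\mathcal R$ converges to zero in probability.*

The sets $\mathcal S$ and $\mathcal R$ do not depend on the distribution of $U$. To identify them, and later to describe the fluctuations, we use the standard nondegeneracy conditions of semi-infinite programming (see Hettich and Kortanek, 1993).

**Assumption N.** *There is $p_\infty\in\mathcal P$ such that $\psi=G-p_\infty$ is nonnegative on $\mathbb C$ and vanishes exactly at finitely many nodes $t_1,\dots,t_J$. Moreover:*

*(i) There are weights $\omega_j>0$ with $\int p\,d\mu=\sum_j\omega_jp(t_j)$ for all $p\in\mathcal P$. The functionals $p\mapsto p(t_j)$ are linearly independent on $\mathcal P$.*

*(ii) Each node is of one of two kinds. Either it is interior and $B_j=\nabla^2\psi(t_j)$ is positive definite, or $d=1$, it is an endpoint, and $B_j=|\psi'(t_j)|>0$.*

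*(iii) No nonzero $p\in\mathcal P$ vanishes at every node and has zero gradient at every interior node.*

For $d=1$, define a factor $R$ by the following table.

| $k$ | Sign of $G^{(k+1)}$ | $R(w)$ | Quadrature rule |
|---|---|---|---|
| odd | $+$ | $1$ | Gauss |
| odd | $-$ | $w^2-1$ | Lobatto |
| even | $+$ | $w+1$ | Radau, with node $-1$ |
| even | $-$ | $w-1$ | Radau, with node $1$ |

Let $\pi$ be the monic orthogonal polynomial of degree $(k+1-\deg R)/2$ for the measure $|R|\mu$, and put $\Omega=R\pi^2$.

**Proposition 1** (Nodes)**.** *Under Assumption N, $\mathcal S=\{p_\infty\}$, and $\mathcal R$ consists of the single measure with mass $\omega_j$ at $t_j$. Assumption N holds in each of the following cases.*

*(i) $d=1$, $G\in C^{k+1}$, and $G^{(k+1)}$ has no zero on $[-1,1]$. The nodes are the zeros of $\Omega$, and $p_\infty$ interpolates $G$ at these zeros, counted with multiplicity.*

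*(ii) $d=2$, $k=2\ell-1$, $\mu$ is a product measure, and $G=D_1w_1^{2\ell}+D_2w_2^{2\ell}$ with $D_1,D_2>0$. The nodes form the $\ell\times\ell$ Gauss grid.*

*(iii) $k=1$, $d$ is arbitrary, and $\nabla^2G$ is positive definite on $\mathbb C$. The only node is the barycenter of $\mu$.*

In case (i), the nodes depend on $g$ only through a sign. Thus a polynomial regression quantile with a fixed window consistently estimates the frontier at the nodes, and its derivative at the interior nodes. At every other point of the window it is inconsistent for the frontier. For shrinking windows we obtain the leading error of the IOA estimators.

**Corollary 1** (Leading error)**.** *Let $d=1$ and $\delta_n\to0$. Let $g$ be $C^{\max(k+1,2)}$ near $x_0$, with $D=g^{(k+1)}(x_0)/(k+1)!\ne0$. Suppose that Assumptions D, K, F1 and R hold with $\epsilon_n=\delta_n^{k+1}$. Then, for $1\le l\le k$,*

$$\frac{\hat P_n(0)-\theta_{\alpha_n}(x_0)}{\delta_n^{k+1}}\xrightarrow{p}-D\,\Omega(0),\qquad\frac{\delta_n^{-l}\hat P_n^{(l)}(0)-g^{(l)}(x_0)}{\delta_n^{k+1-l}}\xrightarrow{p}-D\,\Omega^{(l)}(0).$$

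*If $K$ is symmetric, then $\Omega(0)=0$ exactly when $k\equiv1\pmod4$ and $D>0$, or $k\equiv3\pmod4$ and $D<0$.*

The familiar bias formula for local polynomials (Fan and Gijbels, 1996) has the same form, with $\Omega$ replaced by the monic $K$-orthogonal polynomial of degree $k+1$. It is linear in $D$, and for a symmetric kernel the leading bias of the level vanishes when $k$ is even. Neither property survives here. The limit $-D\Omega(0)$ is never positive, and for a symmetric kernel it is never zero when $k$ is even.

We now turn to the fluctuations. Endpoint nodes require a condition on the kernel.

**Assumption E.** *If some node is an endpoint, then $K(w)\sim\bar K_\pm(1-|w|)^\kappa$ as $w\to\pm1$, where $\bar K_\pm>0$ and $\kappa\ge0$. If nodes of both kinds occur, then $\kappa<(2+2\gamma)/(2-\gamma)$.*

The uniform and Epanechnikov kernels satisfy this for every $a\ge1$. The biweight and triweight kernels satisfy it for $a=1$.

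Let $\tau_{nj}$ maximize $P_n-g_n$ over a small fixed neighborhood of $t_j$ in $\mathbb C$. Let $u_{nj}$ be the maximum, and put $h_{nj}=s(u_{nj})/\epsilon_n$. The population fit cuts a small cap out of the support near each node. The following quantities describe that cap.

| | Interior node | Endpoint node $\pm1$ |
|---|---|---|
| Range of $z$ | $\mathbb R^d$ | half-line pointing into $\mathbb C$ |
| $Q_j(z)$ | $z'B_jz/2$ | $B_j\lvert z\rvert$ |
| $K_j(z)$ | $K(t_j)$ | $\bar K_\pm\lvert z\rvert^\kappa$ |
| Width $r_{nj}$ | $h_{nj}^{1/2}$ | $h_{nj}$ |
| Kernel size $k_{nj}$ | $1$ | $h_{nj}^\kappa$ |
| Exponent $e_j$ | $d/2$ | $1+\kappa$ |

With $c_j=c(x_0+\delta t_j)$ and $f_j=f_X(x_0+\delta t_j)$, define

$$I_j=\int K_j\Lambda(-Q_j)dz,\quad\Gamma_j=\frac1{I_j}\int K_j^2\Lambda(-Q_j)dz,\quad A_j=\frac{\omega_j}{c_jf_jI_j},\quad N_{nj}=\frac{m_n\omega_j}{k_{nj}\Gamma_j}.$$

At an interior node, $\Gamma_j=K(t_j)$, and $N_{nj}$ is asymptotically the expected number of observations in the cap. Finally, let $\mathcal N$ be the space of $p\in\mathcal P$ that vanish at all nodes.

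**Theorem 2** (Bounded case: Asymptotic distribution)**.** *Suppose that Assumptions D, K, G, F1, R, N and E hold.*

**(i) Size of the caps:** *$\tau_{nj}\to t_j$, and*

$$F_0(u_{nj})\,h_{nj}^{e_j}\sim A_j\alpha_n,\qquad h_{nj}=\lambda_n^{-1/(1+\gamma e_j)+o(1)}.\tag{3.1}$$

*For two nodes of the same kind, $h_{nj}/h_{ni}\to(A_j/A_i)^{\gamma/(1+\gamma e_j)}$.*

**(ii) Values at the nodes:** *Jointly in $j$, with independent standard normal $Z_j$,*

$$\frac{(1+\gamma e_j)\sqrt{N_{nj}}}{s(u_{nj})}\,(\hat P_n-P_n)(\tau_{nj})\xrightarrow{d}Z_j.$$

**(iii) Whole polynomial:** *Suppose that there is an interior node, labeled $t_1$. For interior nodes put $\chi_j=\lim h_{nj}/h_{n1}$. Then, jointly with (ii),*

$$\frac1{\epsilon_n}\sqrt{\frac{m_n}{h_{n1}}}\,(\hat P_n-P_n)\xrightarrow{d}\zeta=\arg\min_{p\in\mathcal N}\sum_{j\text{ interior}}\omega_j(\nabla p(t_j)-\xi_j)'B_j^{-1}(\nabla p(t_j)-\xi_j).$$

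*Here the $\xi_j$ are independent of each other and of all the $Z_j$, and*

$$\xi_j\sim N\Big(0,\ \frac{\chi_jK(t_j)}{\omega_j(1+\gamma+\gamma d/2)}\,B_j\Big).$$

Theorem 2 (i) shows that the nominal level has no local meaning in this regime. At $\tau_{nj}$, the conditional probability of falling below $P_n$ has order $\alpha_nh_{nj}^{-e_j}$, which is much larger than $\alpha_n$. At any fixed point that is not a node, it is eventually zero.

Theorem 2 (ii) and (iii) give the rates. Under Assumption F1, (3.1) sharpens to $h_{nj}\sim(A_j^\gamma/\lambda_n)^{1/(1+\gamma e_j)}$. The standard error in IOA has order $s(q_n)/\sqrt{m_n}$. The stochastic error at an interior node exceeds this by a factor of order $\lambda_n^{d/(2a+d)}$. At a point where $\zeta$ is nondegenerate, the factor has order $\lambda_n^{(a+d)/(2a+d)}$. Endpoint nodes contribute a third rate.

In case (i) of Proposition 1, the limit is especially simple. If there is an interior node, $\zeta$ is the polynomial that vanishes at all nodes and has slope $\xi_j$ at the interior ones, and it is nondegenerate at every other point. Otherwise $k\le1$, and part (ii) already determines the whole polynomial. Note also that $\nabla P_n(\tau_{nj})=\nabla g_n(\tau_{nj})$ exactly at an interior node. So the fitted gradient there is centered at the gradient of the frontier, without undersmoothing.

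The next result shows that Assumption N cannot simply be dropped. Its example violates only the requirement that every weight $\omega_j$ be positive.

**Proposition 2** (A non-normal limit)**.** *Let $d=k=1$, $x_0=0$, $\delta_n=1$, and $K=1/2$ on $[-1,1]$. Let $X$ and $U$ be independent and uniform on $[-1,1]$ and $[0,1]$, respectively. Let $g$ be smooth, with $g(x)=x^2$ on $[-1/2,1]$, $g>0$ on $(-1,-1/2]$, $g(-1)=0$ and $g'(-1)>0$. If $n\alpha_n\to\infty$ and $n\alpha_n^{5/3}\to0$, then the fitted slope satisfies*

$$\sqrt{\frac{5n\alpha_n}{4(3\alpha_n/2)^{2/3}}}\ \hat P_n'\xrightarrow{d}\max(Z,0),\qquad Z\sim N(0,1).$$

Censored normal limits are familiar when a parameter lies on the boundary of a constraint set (Chernoff, 1954). The problem (2.1) has no constraint. Here the support of the data acts as one.

### 3.2. Unbounded support case

**Assumption F2.** *There is a distribution function $F_0$ with a positive $C^1$ density $f_0$ near $-\infty$, such that $s=F_0/f_0$ satisfies $s'(u)\to0$ as $u\to-\infty$. For some continuous positive function $c$, we have $f_U(u|x)/f_0(u)\to c(x)$ as $u\to-\infty$, uniformly on $\mathbb B$.*

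Define $q_n$ and $\lambda_n$ as before, and put $\gamma=0$ and $\Lambda(t)=e^t$.

**Theorem 3** (Unbounded case)**.** *Theorems 1 and 2 and Corollary 1 remain valid when Assumption F1 is replaced by Assumption F2.*

For standard normal disturbances, $s(q_n)\sim\{2\log(1/\alpha_n)\}^{-1/2}$. Assumption R then holds for every fixed bandwidth and every intermediate sequence of levels. So the negative residuals can collect at quadrature nodes even when there is no frontier. In this case, the inequality in Assumption E reads $\kappa<1$.

We do not treat the case in which $\lambda_n$ has a finite positive limit. For $d\ge2$, contact on the boundary of $\mathbb C$ is covered by Theorem 1 but not by Theorem 2.

## Appendix A. Proofs

We argue under Assumptions F1 and F2 simultaneously, which also proves Theorem 3. Let $u_*=0$ under F1 and $u_*=-\infty$ under F2. The letters $C$ and $c_0$ denote positive constants that may change from line to line. Inside integrals over $w$, the conditioning value in $F_U$ and $f_U$ is $x_0+\delta_nw$ and is suppressed.

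### A.1. Two lemmas

**Lemma 1.** *Let $u\downarrow u_*$ and $t_u\to t$. Uniformly in $x\in\mathbb B$,*

$$\frac{F_U(u+s(u)t_u|x)}{F_0(u)}\to c(x)\Lambda(t),\qquad\frac{f_U(u+s(u)t_u|x)}{f_0(u)}\to c(x)\Lambda'(t),$$

*where the second limit requires $1+\gamma t\ne0$. For any $C_0$ and $N$, both ratios with $t_u=t$ are at most $C(1+|t|)^{-N}$, for all $t\le C_0$ and all $u$ close to $u_*$. Finally, $d\log s/d\log F_0=s'\to\gamma$.*

*Proof.* We have $u+C_0s(u)\to u_*$, so it suffices to treat $F_0$ and $f_0$ in place of $F_U$ and $f_U$. Under F1, the two ratios equal $\Lambda(t_u)$ and $\Lambda'(t_u)$, which are bounded for $t_u\le C_0$ and vanish for $t_u<-a$.

Under F2, fix $\eta>0$. For $u$ close to $-\infty$ and $t\le C_0$, we have $|s(u+s(u)t)/s(u)-1|\le\eta|t|$. Integrating $(\log F_0)'=1/s$ and $(\log f_0)'=(1-s')/s$ gives the limits and boundedness for $0\le t\le C_0$. For $t<0$ it gives the bound $(1+\eta|t|)^{-(1-\eta)/\eta}$. The last claim follows from $(\log F_0)'=1/s$. ∎

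The second lemma is the usual convexity lemma (Rockafellar and Wets, 1998, Theorems 7.17 and 7.33 and Exercise 7.32).

**Lemma 2.** *Let $L_n$ be finite convex functions on a Euclidean space. Let $L$ be convex and lower semicontinuous with values in $(-\infty,\infty]$. Suppose that $L$ has bounded level sets and is finite on some nonempty open set. If $L_n\to L$ on a dense set, then the sets $\arg\min L_n$ are eventually nonempty and uniformly bounded, and their cluster points minimize $L$.*

### A.2. Proof of Theorem 1

**Step 1: Limit of the objective.** Since $\lambda_n\to\infty$, Lemma 1 gives, uniformly on $\mathbb B$,

$$\frac{F_U(q_n-\epsilon_ny|x)}{\alpha_n}\le\frac C{(1+\lambda_ny)^2}\ \text{ for all }y>0,\qquad\frac{F_U(q_n+\epsilon_ny|x)}{\alpha_n}\to\infty\ \text{ for each }y>0.\tag{A.1}$$

This proves the claim about $\theta_{\alpha_n}$. Put $\tilde U_i=(U_i-q_n)/\epsilon_n$. Then $\hat p_n$ minimizes

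$$\hat L_n(p)=m_n^{-1}\sum_iK_i\{(p-G_n)(W_i)-\tilde U_i\}_+-(n\delta_n^d)^{-1}\sum_iK_ip(W_i),$$

and $p_n$ minimizes $L_n=E\hat L_n$. The second term converges to $\int p\,d\mu$ in probability, and so does its expectation.

Suppose that $p<G$ on $\mathbb C$. Then $p-G_n\le-\eta$ eventually, for some $\eta>0$. By (A.1), the first term has expectation at most $C\int_\eta^\infty(1+\lambda_ny)^{-2}dy\to0$.

Suppose instead that $p>G$ somewhere. Then, for some $\eta>0$, we eventually have $p-G_n\ge2\eta$ and $K\ge c_0$ on a fixed ball. The first term is at least $c_0\eta/m_n$ times the number of $i$ with $W_i$ in that ball and $\tilde U_i\le\eta$. This count is binomial, and by (A.1) its mean divided by $m_n$ diverges. So the first term diverges in probability and in expectation.

Let $L(p)=-\int p\,d\mu$ if $p\le G$, and $L(p)=\infty$ otherwise. We have shown that $\hat L_n\xrightarrow{p}L$ and $L_n\to L$ on the dense set $\{p:\max(p-G)\ne0\}$.

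**Step 2: Part (i).** For $p\le G$ we have $\int|G-p|d\mu=\int G\,d\mu+L(p)$, so $L$ has bounded level sets. Lemma 2 gives the claim for $p_n$. Every subsequence has a further subsequence along which $\hat L_n\to L$ almost surely on a countable dense set. Hence Lemma 2 also gives the claim for $\hat p_n$.

**Step 3: Part (ii).** Because $U$ has a conditional density, almost surely no element of $\mathcal P$ interpolates more than $\dim\mathcal P$ observations. The subgradient condition for (2.1) therefore yields, for each $v\in\mathcal P$,

$$\int v\,d\hat\nu_n=(n\delta_n^d)^{-1}\sum_iK_iv(W_i)+O(m_n^{-1})\xrightarrow{p}\int v\,d\mu.$$

By (A.1), $m_n^{-1}\sum_iK_i\mathbb I\{\tilde U_i<-\eta\}\xrightarrow{p}0$ for every $\eta>0$. Pass to a subsequence along which these limits, for rational $\eta$ and a basis of $\mathcal P$, and the limit in part (i) hold almost surely.

Let $(p,\nu)$ be a cluster point of $(\hat p_n,\hat\nu_n)$. Then $p\in\mathcal S$, and $\nu$ has the same integrals on $\mathcal P$ as $\mu$. An observation below the fit satisfies $\tilde U_i<(\hat p_n-G_n)(W_i)$. So $\nu$ gives no mass to any of the relatively open sets $\{p-G<-2\eta\}$, and hence $\int G\,d\nu=\int p\,d\nu=\int p\,d\mu$. Any competing measure $\nu'$ satisfies $\int G\,d\nu'\ge\int p\,d\nu'=\int p\,d\mu$. Thus $\nu\in\mathcal R$. ∎

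### A.3. Proofs of Proposition 1 and Corollary 1

Under Assumption N, every $p\le G$ in $\mathcal P$ satisfies

$$\int p\,d\mu=\sum_j\omega_jp(t_j)\le\sum_j\omega_jG(t_j)=\int p_\infty d\mu.$$

Equality forces $p=G$ at the nodes, and hence $\nabla p=\nabla G$ at the interior nodes. By N (iii), $p=p_\infty$. Similarly, every admissible $\nu$ has $\int G\,d\nu=\int p_\infty d\mu+\int\psi\,d\nu$. So a minimizing $\nu$ is supported on the nodes, and N (i) determines its weights.

*Case (i).* The zeros of $\pi$ are simple and lie in $(-1,1)$. The interpolatory rule at the zeros of $R\pi$ has positive weights and is exact on $\mathcal P$ (Gautschi, 2004, Section 1.4). It has at most $k+1$ nodes, so N (i) holds.

Let $p_\infty$ be the stated interpolant. Then $\psi(w)=D(w)\Omega(w)$, where $D(w)$ is a divided difference of $G$ of order $k+1$. The function $D(w)$ is continuous and has the strict sign of $G^{(k+1)}$. By the choice of $R$, we get $\psi\ge0$. Its zeros are exactly double at the interior nodes and simple at the endpoint nodes, which gives N (ii). A polynomial as in N (iii) has $k+1$ zeros counted with multiplicity, so it is zero.

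*Case (ii).* Let $\pi_1$ and $\pi_2$ be the monic orthogonal polynomials of degree $\ell$ for the two factors of $\mu$. Take $\psi=D_1\pi_1(w_1)^2+D_2\pi_2(w_2)^2$, which satisfies N (ii). The product Gauss rule is exact on $\mathcal P$, and the Lagrange polynomials of the grid have degree $2\ell-2$. This gives N (i). A polynomial as in N (iii) has $\ell$ double zeros on each grid line, so it vanishes on all these lines. It is then divisible by $\pi_1\pi_2$, which has degree $2\ell$, so it is zero.

*Case (iii).* Take for $p_\infty$ the tangent plane of $G$ at the barycenter. ∎

For Corollary 1, we have $G(w)=Dw^{k+1}$ and $p_\infty=G-D\Omega$, so the limits follow from Theorem 1 (i).

Now let $K$ be symmetric. For odd $k$, the measure $|R|\mu$ is symmetric, so $\pi(0)=0$ exactly when $\deg\pi$ is odd. This gives the two stated cases. For $k=2\ell$, let $\pi_i^K$ denote the monic $K$-orthogonal polynomial of degree $i$. Since $R\pi$ is $K$-orthogonal to all polynomials of degree below $\ell$, we have $R\pi=\pi_{\ell+1}^K+b\,\pi_\ell^K$ for some $b$. Here $b\ne0$, because $R\pi$ vanishes at an endpoint and $\pi_{\ell+1}^K$ does not. Exactly one of $\pi_{\ell+1}^K(0)$ and $\pi_\ell^K(0)$ is zero. Hence $\Omega(0)\ne0$. ∎

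### A.4. Proof of Theorem 2

Different caps can contribute to the objective at different orders, so no single normalization of the objective captures them all. We instead normalize the first-order conditions one at a time, in a basis adapted to the caps. Steps 1 and 2 describe the caps, Step 3 constructs the basis, Steps 4 and 5 analyze the score, and Step 6 locates the minimizer.

**Step 1: Cap integrals.** Put $\psi_n=G_n-p_n$ and $u_n=P_n-g_n=q_n-\epsilon_n\psi_n$. By Theorem 1 and Proposition 1, $\psi_n\to\psi$ in $C^2$. Partition $\mathbb C$ into cells $\mathbb C_j$ according to the nearest node.

By N (ii), $\tau_{nj}$ is eventually unique and converges to $t_j$. It is a critical point of $\psi_n$ at an interior node, and it equals $t_j$ at an endpoint node. On $\mathbb C_j$, for large $n$,

$$\psi_n(w)-\psi_n(\tau_{nj})\ge\begin{cases}c_0|w-\tau_{nj}|^2&\text{at an interior node},\\c_0|w-\tau_{nj}|&\text{at an endpoint node}.\end{cases}\tag{A.2}$$

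The population first-order condition is

$$\int v\,\{F_U(u_n)-\alpha_n\}\,d\mu_n=0\qquad\text{for all }v\in\mathcal P.\tag{A.3}$$

By (A.1), the mass of $\alpha_n^{-1}F_U(u_n)\mu_n$ outside any neighborhood of the nodes tends to zero. So (A.3) and N (i) imply

$$\alpha_n^{-1}\int_{\mathbb C_j}F_U(u_n)\,d\mu_n\to\omega_j.\tag{A.4}$$

In particular, $u_{nj}>u_*$ eventually. Since $u_{nj}=q_n+o(\epsilon_n)$ and $\epsilon_n$ is bounded, $u_{nj}\to u_*$. Since $s'$ is bounded near $u_*$, we have $s(u_{nj})=s(q_n)+o(\epsilon_n)$. Hence $h_{nj}\to0$.

On $\mathbb C_j$, write $w=\tau_{nj}+r_{nj}z$. Let $\Delta_n$ be any functions with $|\Delta_n|\le o(h_{nj})(1+|z|)$ on $\mathbb C_j$. By Taylor expansion and (A.2), the quantity

$$\frac{u_n+\epsilon_n\Delta_n-u_{nj}}{s(u_{nj})}$$

converges to $-Q_j(z)$ for each $z$ and is at most $C-c_0|z|$. Lemma 1 then gives, for almost every $z$,

$$\frac{F_U(u_n)}{F_0(u_{nj})}\to c_j\Lambda(-Q_j),\qquad\frac{f_U(u_n+\epsilon_n\Delta_n)}{f_0(u_{nj})}\to c_j\Lambda'(-Q_j).$$

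Both ratios are at most $C(1+|z|)^{-N}$, for any $N$. Also $K/k_{nj}\to K_j$ with a polynomial bound in $z$, and $r_{nj}^dk_{nj}=h_{nj}^{e_j}$. Dominated convergence in (A.4) now proves the first relation in (3.1).

Next, let $\varphi_n$ be functions on $\mathbb C_j$ that converge to $\varphi(z)$ for almost every $z$, with a polynomial bound. Using the first relation in (3.1) and $\epsilon_nh_{nj}f_0(u_{nj})=F_0(u_{nj})$, we obtain

$$\frac1{\alpha_n}\int_{\mathbb C_j}\varphi_nF_U(u_n)\,d\mu_n\to\frac{\omega_j}{I_j}\int\varphi K_j\Lambda(-Q_j)\,dz,\tag{A.5}$$

$$\frac{\epsilon_nh_{nj}}{\alpha_n}\int_{\mathbb C_j}\varphi_nf_U(u_n+\epsilon_n\Delta_n)\,d\mu_n\to\frac{\omega_j}{I_j}\int\varphi K_j\Lambda'(-Q_j)\,dz.\tag{A.6}$$

We will need some of these integrals explicitly. The image of $K_jdz$ under $Q_j$ is proportional to $y^{e_j-1}dy$. Moreover $\Lambda(-y)=(1-\gamma y)\Lambda'(-y)$, and integration by parts gives $\int_0^\infty y^e\Lambda'(-y)dy=e\int_0^\infty y^{e-1}\Lambda(-y)dy$ for $e>0$. Therefore

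$$\frac1{I_j}\int K_j\Lambda'(-Q_j)dz=1+\gamma e_j.\tag{A.7}$$

At an interior node, spherical symmetry in $B_j^{1/2}z$ also gives

$$\frac1{I_j}\int zz'K_j\Lambda'(-Q_j)dz=B_j^{-1},\qquad\frac1{I_j}\int zz'K_j\Lambda(-Q_j)dz=\frac{B_j^{-1}}{1+\gamma+\gamma d/2}.\tag{A.8}$$

**Step 2: Comparison of scales.** By the last claim of Lemma 1 and the first relation in (3.1),

$$\log(h_{nj}\lambda_n)=\log\frac{s(u_{nj})}{s(q_n)}=(\gamma+o(1))\log\frac{F_0(u_{nj})}{\alpha_n}=(\gamma+o(1))\{-e_j\log h_{nj}+O(1)\}.$$

This is the second relation in (3.1). For two nodes of the same kind, the same argument gives

$$\log\frac{h_{nj}}{h_{ni}}=(\gamma+o(1))\Big\{\log\frac{A_j}{A_i}-e_j\log\frac{h_{nj}}{h_{ni}}+o(1)\Big\}.$$

This completes the proof of part (i).

If $t_1$ is interior and $t_j$ is an endpoint, then

$$h_{nj}k_{nj}^{1/2}\ll h_{n1}^{1/2}\ll k_{nj}^{1/2}.\tag{A.9}$$

Indeed, by (3.1), the first comparison follows from $(1+\kappa/2)(2+\gamma)>1+\gamma+\gamma\kappa$, which holds because $\gamma\le1$. The second follows from $\kappa(2+\gamma)<2(1+\gamma+\gamma\kappa)$, which is the inequality in Assumption E.

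Finally, $\log s(q_n)=(\gamma+o(1))\log\alpha_n$ and $\epsilon_n$ is bounded, so $\lambda_n\le\alpha_n^{-\gamma+o(1)}$. The exponents $\gamma/(1+\gamma d/2)$ and $\gamma\kappa/(1+\gamma+\gamma\kappa)$ are smaller than one. Hence

$$\alpha_n=o(k_{nj})\text{ at every node},\qquad\alpha_n=o(h_{nj})\text{ at every interior node}.\tag{A.10}$$

**Step 3: An adapted basis.** By N (i), we can choose convergent sequences $V_{nj}\in\mathcal P$ with $V_{nj}(\tau_{ni})=\mathbb I\{i=j\}$. By N (iii), the form

$$\langle p,v\rangle=\sum_{j\text{ interior}}\omega_j\nabla p(t_j)'B_j^{-1}\nabla v(t_j)$$

is an inner product on $\mathcal N$. If there is no interior node, then $\mathcal N=\{0\}$. Let $\{S_b\}$ be an orthonormal basis of $\mathcal N$, and put $S_{nb}=S_b-\sum_jS_b(\tau_{nj})V_{nj}$. Then $S_{nb}$ vanishes at every $\tau_{nj}$ and converges to $S_b$.

The $V_{nj}$ and $S_{nb}$ together form a basis $\{v_b\}$ of $\mathcal P$ for large $n$. We attach two scales to each element:

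$$(\beta_b,\sigma_b)=(k_{nj}^{1/2},\,h_{nj}k_{nj}^{1/2})\ \text{ for }V_{nj},\qquad(\beta_b,\sigma_b)=(h_{n1}^{1/2},\,h_{n1}^{1/2})\ \text{ for }S_{nb}.$$

On $\mathbb C_j$, define

$$\varphi_{bj}=\frac{k_{nj}^{1/2}v_b}{\beta_b},\qquad\tilde\varphi_{bj}=\frac{\sigma_bv_b}{h_{nj}k_{nj}^{1/2}}.$$

Both functions are at most $C(1+|z|)$ in absolute value, and their limits are as follows.

(a) If $v_b=V_{nj}$, both converge to $1$.

(b) If $v_b=S_{nb}$ and $t_j$ is interior, they converge to $\chi_j^{1/2}\nabla S_b(t_j)'z$ and $\chi_j^{-1/2}\nabla S_b(t_j)'z$, respectively.

(c) In all other cases, both converge to $0$.

Claims (a) and (b) follow by Taylor expansion. In case (c), $v_b(\tau_{nj})=0$, so $|v_b|\le Cr_{nj}|z|$. Thus $|\varphi_{bj}|$ and $|\tilde\varphi_{bj}|$ are bounded by $C|z|$ times the factors below. Here $h=h_{n1}$, and $\bar h$ and $\bar k$ denote the values of $h_{nj}$ and $k_{nj}$ at an endpoint node.

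| $v_b$ | Node $t_j$ | Factor for $\varphi_{bj}$ | Factor for $\tilde\varphi_{bj}$ |
|---|---|---|---|
| $V_{ni}$, $i\ne j$ | same kind as $t_i$ | $r_{nj}$ | $r_{nj}$ |
| $V_{ni}$, $t_i$ interior | endpoint | $\bar h\bar k^{1/2}$ | $h/\bar k^{1/2}$ |
| $V_{ni}$, $t_i$ endpoint | interior | $(h/\bar k)^{1/2}$ | $\bar h(\bar k/h)^{1/2}$ |
| $S_{nb}$ | endpoint | $\bar h(\bar k/h)^{1/2}$ | $(h/\bar k)^{1/2}$ |

Every factor tends to zero, by $h_{nj}\to0$ and (A.9).

**Step 4: The score at the population fit.** For a coefficient vector $\vartheta$, put

$$\Delta_\vartheta=m_n^{-1/2}\sum_b\vartheta_b\sigma_bv_b,\qquad\Psi_{nb}(\vartheta)=\frac1{\beta_b\sqrt{m_n}}\sum_iK_iv_b(W_i)\{\iota_i(\vartheta)-\alpha_n\}.$$

Here $\iota_i(\vartheta)$ is the indicator of $U_i<u_n(W_i)+\epsilon_n\Delta_\vartheta(W_i)$, with either value allowed in case of equality. Each one-sided partial derivative of $\hat L_n(p_n+\Delta_\vartheta)$ with respect to $\vartheta_b$ equals $\sigma_b\beta_b\Psi_{nb}(\vartheta)/m_n$, for a suitable resolution of ties.

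By (A.3), $E\Psi_n(0)=0$. The part of $\Psi_{nb}(0)$ that involves $\alpha_n$ has variance $O(\alpha_n/\beta_b^2)$, which tends to zero by (A.10). Consider the summands that involve $\iota_i(0)$. The sum of their squared means is also $O(\alpha_n/\beta_b^2)$. The sum of their cross moments is

$$\sum_j\frac1{\alpha_n}\int_{\mathbb C_j}\frac K{k_{nj}}\,\varphi_{bj}\varphi_{b'j}\,F_U(u_n)\,d\mu_n,$$

and the sum of their fourth moments is

$$\sum_j\frac{k_{nj}}{m_n\alpha_n}\int_{\mathbb C_j}\Big(\frac K{k_{nj}}\Big)^3\varphi_{bj}^4\,F_U(u_n)\,d\mu_n=O(m_n^{-1}).$$

By (A.5), (A.8) and Lyapunov's theorem, $\Psi_n(0)\xrightarrow{d}N(0,\Sigma)$. The block of $\Sigma$ for the $V_{nj}$ is diagonal, with entries $\omega_j\Gamma_j$. The mixed block vanishes by the symmetry $z\mapsto-z$ at interior nodes. The block for the $S_{nb}$ is

$$\Sigma_{bb'}=\sum_{j\text{ interior}}\frac{\omega_j\chi_jK(t_j)}{1+\gamma+\gamma d/2}\,\nabla S_b(t_j)'B_j^{-1}\nabla S_{b'}(t_j).\tag{A.11}$$

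**Step 5: Uniform linearization.** Let $H$ be the diagonal matrix with entry $\omega_j(1+\gamma e_j)$ for $V_{nj}$ and entry $1$ for each $S_{nb}$. We show that, for every $M$ and uniformly over the resolution of ties,

$$\sup_{|\vartheta|_\infty\le M}|\Psi_n(\vartheta)-\Psi_n(0)-H\vartheta|_\infty\xrightarrow{p}0.\tag{A.12}$$

Put $\bar\Delta=m_n^{-1/2}\sum_b\sigma_b|v_b|$. By Step 3, on $\mathbb C_j$,

$$\bar\Delta\le Cm_n^{-1/2}h_{nj}k_{nj}^{1/2}(1+|z|).\tag{A.13}$$

So Step 1 applies to any functions $\Delta_n$ bounded by a constant multiple of $\bar\Delta$. For fixed $\vartheta$, (A.3) gives

$$E\Psi_{nb}(\vartheta)=\sum_{b'}\vartheta_{b'}\sum_j\int_0^1\frac{\epsilon_nh_{nj}}{\alpha_n}\int_{\mathbb C_j}\varphi_{bj}\tilde\varphi_{b'j}\,f_U(u_n+y\epsilon_n\Delta_\vartheta)\,d\mu_n\,dy.$$

By (A.6)–(A.8), symmetry at interior nodes, and orthonormality of the $S_b$, this converges to $(H\vartheta)_b$. By (A.13) and the density bound in Step 1,

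$$\operatorname{Var}\{\Psi_{nb}(\vartheta)-\Psi_{nb}(0)\}\le\sum_j\frac1{\alpha_n}\int_{\mathbb C_j}\frac K{k_{nj}}\,\varphi_{bj}^2\,|F_U(u_n+\epsilon_n\Delta_\vartheta)-F_U(u_n)|\,d\mu_n=O(m_n^{-1/2}).$$

This proves convergence at each fixed $\vartheta$.

Now fix $\vartheta'$ with $|\vartheta'|_\infty\le M$, and let $0<\eta\le1$. For all $\vartheta$ with $|\vartheta-\vartheta'|_\infty\le\eta$, and all resolutions of ties, $|\Psi_{nb}(\vartheta)-\Psi_{nb}(\vartheta')|$ is at most

$$\frac1{\beta_b\sqrt{m_n}}\sum_iK_i|v_b(W_i)|\,\mathbb I\{|U_i-u_n(W_i)-\epsilon_n\Delta_{\vartheta'}(W_i)|\le\eta\epsilon_n\bar\Delta(W_i)\}.$$

The same two calculations show that this bound has mean at most $C\eta$ and variance $O(m_n^{-1/2})$, with $C$ independent of $\eta$ and $\vartheta'$. Cover the cube $|\vartheta|_\infty\le M$ by finitely many cubes of radius $\eta$. Letting $n\to\infty$ and then $\eta\downarrow0$ proves (A.12).

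**Step 6: Locating the minimizer.** We use a sign argument of Poincaré–Miranda type. Put $\vartheta^*=-H^{-1}\Psi_n(0)=O_p(1)$. Fix $\eta>0$, and consider the cube $|\vartheta-\vartheta^*|_\infty\le\eta$.

Since $H$ is diagonal and positive, (A.12) implies the following with probability tending to one. For every $b$, $\Psi_{nb}$ is positive on the face $\vartheta_b=\vartheta_b^*+\eta$ and negative on the opposite face. Thus the objective strictly decreases on moving inward from any boundary point. Its minimum over the cube is therefore attained only in the interior. By convexity, all global minimizers lie in the cube.

Writing $\hat p_n=p_n+\Delta_{\hat\vartheta}$, we conclude that

$$\hat\vartheta=-H^{-1}\Psi_n(0)+o_p(1)\xrightarrow{d}N(0,H^{-1}\Sigma H^{-1}).$$

We have $(\hat P_n-P_n)(\tau_{nj})=s(u_{nj})(k_{nj}/m_n)^{1/2}\hat\vartheta_j$, where $\hat\vartheta_j$ is the coordinate of $V_{nj}$. Its limiting variance is $\Gamma_j/\{\omega_j(1+\gamma e_j)^2\}$, which gives part (ii).

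In $(m_n/h_{n1})^{1/2}\Delta_{\hat\vartheta}$, the coefficient of $V_{nj}$ is $h_{nj}(k_{nj}/h_{n1})^{1/2}\hat\vartheta_j$. This is $o_p(1)$, by part (i) at interior nodes and by (A.9) at endpoint nodes. The coefficients of the $S_{nb}$ have limiting covariance (A.11). The coordinates of $\zeta$ in the basis $\{S_b\}$ are $\sum_j\omega_j\nabla S_b(t_j)'B_j^{-1}\xi_j$, which have the same covariance. This proves part (iii). ∎

### A.5. Proof of Proposition 2

Take $\epsilon_n=1$ and $T_n=0$, and regard $\hat L_n$ as a function of the line $P=q_n+p$. Let $\hat L_n^0$ be the same objective for the data $Y_i^0=X_i^2+U_i$.

This auxiliary model satisfies the assumptions of Theorem 2, with the single node $t_1=0$ and with $\omega_1=1/2$ and $B_1=2$. By (A.3), its population fit is the constant $h_n=(3\alpha_n/2)^{2/3}$. The basis in Step 3 is $\{1,2w\}$, so

$$\Delta_\vartheta(w)=m_n^{-1/2}(\vartheta_1h_n+2\vartheta_2h_n^{1/2}w),\qquad m_n=n\alpha_n.$$

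Both coordinates have $\sigma_b\beta_b=h_n$. Integrating (A.12) therefore gives

$$\frac{m_n}{h_n}\{\hat L_n^0(h_n+\Delta_\vartheta)-\hat L_n^0(h_n)\}=\Psi_n(0)'\vartheta+\tfrac12\vartheta'H\vartheta+o_p(1).$$

Here $H$ is diagonal with $H_{22}=1$, and $\Psi_{n2}(0)\xrightarrow{d}N(0,1/5)$ by (A.11).

Fix $\vartheta$, and put $P=h_n+\Delta_\vartheta$. For large $n$ we have $P<1/4$ on $[-1,1]$, and so

$$\hat L_n(P)=\hat L_n^0(P)+\hat L_n^1(P),\qquad\hat L_n^1(P)=\frac1{2m_n}\sum_{i:X_i<-1/2}(P(X_i)-Y_i)_+.$$

Put $\eta_n=(h_n/m_n)^{1/2}$. The rate condition says that $m_nh_n\to0$, or equivalently $h_n=o(\eta_n)$.

If $\vartheta_2>0$, then eventually $P<0$ on $[-1,-1/2]$. Since $Y_i\ge0$, this gives $\hat L_n^1(P)=0$.

If $\vartheta_2<0$, then eventually $P\ge|\vartheta_2|\eta_n/2$ on $[-1,-1/2]$. Since $g(x)\le C(x+1)$, the number of observations with $X_i<-1/2$ and $Y_i\le|\vartheta_2|\eta_n/4$ is binomial with mean at least $c_0n\eta_n^2$. This lower bound has order $h_n^{-1/2}$ and diverges. So, with probability tending to one,

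$$\frac{m_n}{h_n}\hat L_n^1(P)\ge\frac{c_0\eta_nh_n^{-1/2}}{h_n}=\frac{c_0}{h_n\sqrt{m_n}}\to\infty.$$

Let $\Psi$ denote the limit of $\Psi_n(0)$. On a countable dense set, the convex functions $(m_n/h_n)\{\hat L_n(h_n+\Delta_\vartheta)-\hat L_n^0(h_n)\}$ thus converge jointly in distribution. The limit equals $\Psi'\vartheta+\vartheta'H\vartheta/2$ for $\vartheta_2\ge0$ and $+\infty$ for $\vartheta_2<0$. Skorokhod's representation and Lemma 2 give $\hat\vartheta_2\xrightarrow{d}\max(-\Psi_2,0)$. The fitted slope is $2\eta_n\hat\vartheta_2$, and the claim follows. ∎
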